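# Variational Empirical Bayes for Sparse Regression: The Mean-Field Gap as a Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with $p\ge n$ predictors, an $s$-sparse signal with polynomially bounded entries, and an unknown noise variance with a fixed inverse-gamma prior. The prior on the coefficients is chosen by maximizing the mean-field evidence lower bound (ELBO) over Gaussian scale mixtures, with no penalty, hyper-prior or bound on the hyper-parameters. For a class of designs that includes well-conditioned Gaussian designs, the variational posterior and the variance estimate are consistent when $s\log^3p+\log^6p=o(n)$. For i.i.d. Gaussian designs with $s\log^5p+\log^8p=o(n)$, the variational mean has squared error $O((s\log^2p+\log^5p)/n)$. If, in addition, $p$ is polynomial in $n$ and $\log^4p\ll s\le n^{1-c}$, the mean of the global maximizer over all scale mixtures attains the minimax error $2\sigma_\star^2s\log(p/s)/n$, including the constant. The approximation is essential. For i.i.d. Gaussian designs with $p\gg n^3$, maximizing the exact marginal likelihood over the same priors gives an inconsistent posterior whenever the true variance exceeds the mode of its prior.

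## 1 Introduction

A sparse Bayesian regression needs a prior that says how many coefficients matter and how large they are. Contraction theorems for spike-and-slab posteriors (Castillo et al., 2015) and for their variational approximations (Ray and Szabó, 2022) prescribe these choices in advance. Software usually learns them from the data by maximizing the ELBO. Carbonetto and Stephens (2012) use the ELBO to handle the hyper-parameters of a spike-and-slab prior, and Kim et al. (2024) maximize it over a flexible mixture of centered normals.

Our starting point is Lin, Ge and Liu (2023). They place the noise variance inside the mean-field family, write the slab as a Gaussian scale mixture, and update the inclusion probability and slab scale by variational EM. Their simulations favor this data-driven procedure. Their theorems, however, hold for fixed hyper-parameters, and they close by asking whether the learned values can be justified.

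Empirical Bayes is well understood in the sequence model (Johnstone and Silverman, 2004; Jiang and Zhang, 2009), and Han and Zhang (2026) treat correlated observations. For regression, Mukherjee et al. (2023) and Lee and Deb (2026) analyze the ELBO maximizer as an estimator of the coefficient distribution. They work in regimes where the mean-field approximation is accurate, typically with $p\ll n$. Fan et al. (2023) study the exact likelihood. Zhang and Gao (2020) and Ohn et al. (2026) give general frameworks for variational empirical Bayes, and Wakayama (2026) obtains sharp minimax risk for shrinkage priors equipped with hyper-priors. We know of no guarantee in this literature for unconstrained ELBO maximization with $p\gg n$ and unknown variance.

There is an obstacle in that regime. A prior that spreads tiny effects over all predictors is almost indistinguishable from noise (see Verzelen and Gassiat, 2018). We show that this confounding makes exact empirical Bayes inconsistent. The usual argument, which transfers contraction from the exact posterior to its approximation, is therefore unavailable.

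In this paper we prove that the approximation error removes the obstacle. Given the latent scales, the ELBO falls short of the log marginal likelihood by at least a log-determinant. For a fit with $k$ effective degrees of freedom, where $\sqrt n\lesssim k\lesssim n/\log p$, this shortfall is at least of order $k^2/n$. It acts as a complexity penalty that the marginal likelihood lacks, and it yields consistency. For i.i.d. Gaussian designs we then reduce the problem to a sequence model and obtain near-minimax rates for the variational mean. For the global maximizer in the polynomial regime, we obtain the exact minimax constant.

The bias of variational EM is well known (Turner and Sahani, 2011), and Harvey et al. (2026) show that mean-field empirical Bayes can understate the signal-to-noise ratio. Nakajima and Sugiyama (2011) identified a regularizing effect of variational Bayes in matrix factorization. Our results show that in sparse regression this bias can make the difference between inconsistency and optimality.

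Section 2 describes the priors and Section 3 the procedure. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 A Class of Scale-Mixture Priors

We observe
$$Y=X\theta^\star+\sigma_\star\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $X\in\mathbb R^{n\times p}$ and $\sigma_\star>0$ is fixed and unknown. This is the model of Lin et al. (2023) with groups of size one. The working prior is
$$\theta_j\overset{\text{i.i.d.}}\sim g,\qquad \sigma^2\sim\pi,\qquad \pi(\sigma^2)\propto(\sigma^2)^{-\alpha-1}e^{-b/(2\sigma^2)},$$
with fixed $\alpha,b>0$. The law $g$ ranges over
$$\mathcal G=\Big\{\int N(0,\tau^2)\,\nu(d\tau):\ \nu\text{ a probability measure on }[0,\infty)\Big\}.$$
This class contains the following priors.

1. Spike-and-slab priors with Gaussian, Laplace, Student or Cauchy slabs, with any weight and scale.
2. Finite mixtures of centered normals.
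3. The horseshoe with any global scale.
4. Dense Gaussian priors.

We write $a\lesssim a'$ if $a\le Ca'$ for a constant $C$ free of $n$. "With high probability" means with probability tending to one. Put
$$\ell=\log p,\qquad R=s\ell+\ell^4,\qquad \eta=\ell\sqrt{R/n}.$$

**Assumption 2.1.** We have $p\ge n$, $s\ge1$ and $\eta\to0$. The vector $\theta^\star$ vanishes outside a set $S_\star$ of size $s$, and $\|\theta^\star\|_\infty\le p^{C_0}$ for a constant $C_0>0$.

There is no lower bound on the nonzero coefficients. Every result below holds along arbitrary sequences of such signals, and hence uniformly over them.

## 3 Variational Empirical Bayes

### 3.1 The criterion

Let $q=\bigotimes_jq_j$ be any product measure on $\mathbb R^p$, and put $v(q)=\mathbb E_q\|Y-X\theta\|^2$. The optimal mean-field factor for $\sigma^2$ is inverse-gamma with shape $n/2+\alpha$ and scale $(v(q)+b)/2$. Substituting it gives the ELBO, up to a constant:
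$$\mathcal L(q,g)=-\Big(\frac n2+\alpha\Big)\log\big(v(q)+b\big)-\sum_{j=1}^p\mathrm{KL}(q_j\|g).$$
Variational empirical Bayes maximizes $\mathcal L$ in both arguments. For a fitted pair $(\hat q,\hat g)$ we write
$$\hat\theta=\mathbb E_{\hat q}\theta,\qquad \hat\sigma^2=\frac{v(\hat q)+b}{n+2\alpha}.$$

### 3.2 Hyper-parameter specification

Our first two theorems require much less than global maximization. Define an oracle pair by
$$g^\circ=(1-s/p)\delta_0+(s/p)N(0,p^{2C_0}),\qquad q_j^\circ=\begin{cases}N(\theta_j^\star,1/n),&j\in S_\star,\\ \delta_0,&j\notin S_\star.\end{cases}$$
Direct calculation gives $0\le\sum_j\mathrm{KL}(q_j^\circ\|g^\circ)\lesssim s\ell$.

**Definition 3.1.** A data-dependent pair $(\hat q,\hat g)$ with $\hat g\in\mathcal G$ is *competitive* if $\mathcal L(\hat q,\hat g)\ge\mathcal L(q^\circ,g^\circ)-C_1R$ for a constant $C_1$.

The following pairs are competitive.

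1. *Maximizers over $\mathcal G$ and all product measures.*
2. *Maximizers over a spike-and-slab family,* with a fixed scale-mixture slab density $h$, free weight and scale, and spike-and-Gaussian factors $q_j$. Indeed $\log h(t)\ge-C(1+t^2)$, so $q^\circ$ with weight $s/p$ and scale $p^{C_0}$ still has total divergence $O(s\ell)$.
3. *Maximizers of the parameter-expanded ELBO* of Lin et al. (2023) over such a family. That criterion is at most $\mathcal L$ by data processing. At $q^\circ$ it replaces $\mathbb E\log h(\theta_j)$ by $\log h(\{\mathbb E\theta_j^2\}^{1/2})$, which obeys the same bound.
4. *All iterates of an ELBO ascent started at a competitive pair.* To obtain such a start, replace $\theta^\star$ in the oracle pair by a pilot estimate. The pilot needs $O(s)$ nonzero entries of polynomial size and residual sum of squares at most $\|Y-X\theta^\star\|^2+O(R)$.

## 4 Theoretical Results

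### 4.1 Correlated designs

**Assumption 4.1.** For a constant $c_0>0$ and every $S$ with $|S|\le k_0:=\lfloor c_0n/\ell\rfloor$:

(a) the eigenvalues of $X_S^\top X_S/n$ lie in $[c_0,1/c_0]$;

(b) if $|S|\ge\sqrt n$, then $\sum_{i\ne j\in S}(X_i^\top X_j/n)^2\ge c_0|S|^2/n$.

Part (a) is a sparse eigenvalue condition. Part (b) says that no large set of columns is much closer to orthogonal than independent sampling would make it.

**Lemma 4.1.** *Suppose Assumption 2.1 holds and the rows of $X$ are i.i.d. $N(0,\Sigma)$, with the spectrum of $\Sigma$ in a fixed compact subset of $(0,\infty)$. Then Assumption 4.1 holds with high probability.*

**Theorem 4.1 (Consistency).** *Under Assumptions 2.1 and 4.1, with high probability every competitive pair satisfies*
$$|\hat\sigma^2-\sigma_\star^2|+\mathbb E_{\hat q}\|\theta-\theta^\star\|^2+\frac1n\mathbb E_{\hat q}\|X(\theta-\theta^\star)\|^2\lesssim\eta .$$

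*Remark 4.1.* Part (b) cannot be dropped. Take $X=\sqrt nI_n$, $\theta^\star=0$ and $\sigma_\star=1$. The pair $g=N(0,1/(2n))$, $q_j=N(Y_j/(2\sqrt n),1/(4n))$ is competitive with high probability, yet $\hat\sigma^2\to1/2$. The mean-field approximation has to be inaccurate in order to regularize.

### 4.2 Independent Gaussian designs

In the rest of this section, $X$ has i.i.d. $N(0,1)$ entries independent of $\varepsilon$.

**Theorem 4.2 (Near-minimax rate).** *Suppose Assumption 2.1 holds and $R\ell^4=o(n)$. With high probability, every competitive pair satisfies*
$$\|\hat\theta-\theta^\star\|^2+\frac1n\|X(\hat\theta-\theta^\star)\|^2\lesssim\frac{s\log^2p+\log^5p}{n}.$$

This covers all four procedures of Section 3.2, and it allows $\log p$ to grow like a small power of $n$. Maximizing over the whole class gives a sharp result.

**Theorem 4.3 (Exact minimax constant).** *Suppose Assumption 2.1 holds, $p\le n^C$ and $\log^4p\ll s\le n^{1-c}$, for constants $c,C>0$. Let $(\hat q,\hat g)$ maximize $\mathcal L$ over all product measures and all $g\in\mathcal G$, up to an additive error $o(s)$. Then for each $\delta>0$, with high probability,*
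$$\max\Big\{\|\hat\theta-\theta^\star\|^2,\ \frac1n\|X(\hat\theta-\theta^\star)\|^2\Big\}\le(2+\delta)\,\sigma_\star^2\,\frac{s\log(p/s)}n .$$

*Remark 4.2.* Su and Candès (2016) show that, for this design with $s/p\to0$ and $s\log p=o(n)$, no estimator achieves a worst-case squared estimation error with a constant below 2, even if $s$ and $\sigma_\star$ are known. They attain the constant by SLOPE with weights proportional to $\sigma_\star$. In Theorem 4.3 the noise level, the sparsity and the shape of the prior are all learned from one criterion.

*Remark 4.3.* Theorems 4.2 and 4.3 concern the mean. For the spread of $\hat q$ we claim only Theorem 4.1. The distinction matters already in the sequence model, where an empirical Bayes posterior can have an optimal mean and a suboptimal spread (Castillo and Mismer, 2018).

### 4.3 The exact marginal likelihood

The quantity that the ELBO approximates is the logarithm of
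$$\mathcal M(g)=\iint N(Y;X\theta,\sigma^2I_n)\,g^{\otimes p}(d\theta)\,\pi(\sigma^2)\,d\sigma^2 .$$
Let $\Pi_g(\cdot\mid Y)$ be the corresponding exact posterior.

**Theorem 4.4 (Exact empirical Bayes is inconsistent).** *Suppose $p/n^3\to\infty$ and $\sigma_\star^2>\sigma_0^2:=b/(2\alpha+2)$, the mode of $\pi$. Let $\check g\in\mathcal G$ satisfy $\mathcal M(\check g)\ge(1-o(1))\sup_{\mathcal G}\mathcal M$. Then for any $\theta^\star$ and any $\delta_n\to0$, both*
$$\Pi_{\check g}\big(|\sigma^2-\sigma_\star^2|\le\delta_n\mid Y\big)\quad\text{and}\quad\Pi_{\check g}\big(\|X(\theta-\theta^\star)\|^2\le n\delta_n\mid Y\big)$$
*are at most $\pi(\sigma_\star^2)/\pi(\sigma_0^2)+o_P(1)$.*

The ratio is less than one, and it tends to zero as $b\to0$. For $p=n^4$ and $s=\lfloor\sqrt n\rfloor$, all four theorems apply. Maximizing the lower bound then gives a consistent posterior with a minimax mean, while maximizing the marginal likelihood itself gives an inconsistent posterior.

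## 5 Conclusion

Under our conditions, the prior in a sparse variational regression can be left entirely to the ELBO. The proofs never place the learned hyper-parameters in a range where fixed-prior theory applies. They use the penalty that the mean-field approximation imposes on fits with many degrees of freedom.

Several questions remain open. The fast rates are proved only for independent Gaussian designs, and groups of size larger than one are not treated. The exact constant requires a near-global maximizer, and we do not know whether coordinate ascent finds one.

## Appendix A: Proofs

### A.1 Notation and reduction to finitely many priors

Except in Section A.6, we rescale so that $\sigma_\star=1$, which changes only constants. Put $x=X/\sqrt n$ and $\beta=\sqrt n\theta$, and regard $q$ and $g$ as laws of $\beta$. For $q$ with mean $m$, define
$$\Delta=m-\beta^\star,\qquad D=\|\Delta\|^2,\qquad V_j=\mathrm{Var}_q\,\beta_j,\qquad K_j=\mathrm{KL}(q_j\|g),$$
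$$T=\varepsilon^\top x\Delta,\qquad U=\mathbb E_q\|x(\beta-\beta^\star)\|^2=\|x\Delta\|^2+\sum_j\|x_j\|^2V_j .$$
Let $V=\sum_jV_j$ and $K=\sum_jK_j$. Define $\sigma^2$ and $F$ by
$$n\sigma^2=v(q)+b=\|\varepsilon\|^2+b-2T+U,\qquad F(q,g)=\frac n2\log\frac{n\sigma^2}{\|\varepsilon\|^2}+K. \tag{1}$$
We work on the high-probability event where $|\|\varepsilon\|^2-n|\le\sqrt{n\ell}$ and $\|x^\top\varepsilon\|_\infty\lesssim\sqrt\ell$.

Up to a term free of $(q,g)$, we have $-\mathcal L=F+\alpha\log(n\sigma^2/\|\varepsilon\|^2)$. Since $n\sigma^2\ge b$,
$$\mathcal L(q,g)\ge\mathcal L(q',g')-t,\quad v(q')\lesssim n\quad\Longrightarrow\quad F(q,g)\le F(q',g')+t+C\ell. \tag{2}$$
In particular, competitive pairs satisfy $F\lesssim R$.

As in PAC-Bayesian analysis (Catoni, 2007), we repeatedly use
$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f. \tag{3}$$
A Gaussian convolution of $g\in\mathcal G$ has a symmetric unimodal density, which at $y$ is at most $1/(2|y|)$. Taking $f=-\gamma(\beta_j-y)^2$ in (3) therefore gives, for $y\ne0$ and $\gamma>0$,
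$$K_j\ge\log(\sqrt\gamma\,|y|)-\gamma\,\mathbb E_q(\beta_j-y)^2. \tag{4}$$

**Lemma A.1.** *There is a deterministic set $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\lesssim\ell^4$, whose members have all scales positive, with the following property. If $F(q,g)\lesssim R$ and $\tilde q=q*N(0,p^{-2}I_p)$, then $F(\tilde q,\tilde g)\le F(q,g)+C$ for some $\tilde g\in\mathcal N$.*

*Proof.* By (1), $\sigma^2\le1+o(1)$, $V\lesssim n$ and $K\lesssim n\ell$. Inequality (4) with $y=m_j$ and $\gamma=1/n$ gives $K_j\ge\log|m_j|-C\ell$. For a large constant $C'$, at most $k_0$ coordinates therefore have $|m_j|>e^{C'\ell^2}$. Since $\|xm\|\le\|Y\|+\sqrt{v(q)}$ is polynomial in $p$, Assumption 4.1(a) bounds these coordinates too. Hence $\mathbb E_q\|\beta\|^2\le\Omega:=e^{C''\ell^2}$.

Replace each $\tau^2$ in $g$ by $\tau^2\wedge\Omega$. The new prior dominates $e^{-\beta^2/(2\Omega)}g$, so $K$ grows by at most $1/2$. Next convolve the prior and every $q_j$ with $N(0,p^{-2})$. This does not increase $K$, and it adds $O(1/p)$ to $v$. Thus $F$ grows by $O(1)$, and all variances in the prior now lie in $O(\ell^2)$ fixed dyadic intervals $[u,2u)$.

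We finish by moment matching, as in Ghosal and van der Vaart (2001). On one interval put $\lambda=u/\tau^2\in(1/2,1]$. The density $N(\beta;0,u/\lambda)$ is analytic in $\lambda$ on the disc $|\lambda-3/4|\le1/2$, where its modulus is at most $3N(\beta;0,4u)$. By Cauchy's estimate it equals $\sum_kc_k(\beta)(4\lambda-3)^k$ with $|c_k(\beta)|\le3\cdot2^{-k}N(\beta;0,4u)$.

Partition the mixing measures into cells by recording, to accuracy $p^{-3}$, the moments $\int_{\tau^2\in[u,2u)}(4\lambda-3)^k\,d\nu$ for all $u$ and all $k\le10\ell$. There are $e^{O(\ell^4)}$ cells. Two densities in one cell differ by at most $12p^{-3}\sum_uN(\beta;0,4u)$. Add this function to one representative of each cell and normalize. The resulting $\tilde g$ satisfies $g\le(1+1/p)\tilde g$ throughout the cell, so $K$ grows by at most 1. ∎

The measure $\tilde q$ has the same mean as $q$, larger variances, and the same $v$ up to $O(1/p)$. It therefore suffices to prove Theorems 4.1–4.3 for this *reduced pair*, which we again denote by $(q,g)$.

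### A.2 Proof of Theorem 4.1

For $a\in[0,1)^p$, let $B(a)$ be the matrix with zero diagonal and off-diagonal entries $\sqrt{a_ia_j}\,x_i^\top x_j/(\|x_i\|\|x_j\|)$. Put
$$\mathrm{gap}(a)=-\tfrac12\log\det(I+B(a))\ge0 .$$
This is the error of a factorized approximation to a Gaussian (see Margossian and Saul, 2023). We need a lower bound that is uniform in $a$.

**Lemma A.2.** *If $k$ is an integer with $2\sqrt n\le k\le\min\{\sum_ja_j,k_0\}$, then $\mathrm{gap}(a)\gtrsim k^2/n$.*

*Proof.* The function $t\mapsto-\log\det(I+tB(a))$ is convex with zero derivative at 0, so it increases on $[0,1]$. We may therefore scale $a$ down until $\sum_ja_j=k$.

Now $a$ is a convex combination of indicators of $k$-sets, so Assumption 4.1(a) gives
$$\lambda_{\max}(B)\le\Big\|\sum_ja_jx_jx_j^\top/\|x_j\|^2\Big\|\lesssim1 .$$
Since $\operatorname{tr}B=0$ and $\lambda-\log(1+\lambda)\gtrsim\lambda^2$ on $(-1,C]$, we get $\mathrm{gap}(a)\gtrsim\|B\|_F^2$.

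Let $S$ contain each $j$ independently with probability $a_j$. Then $\|B\|_F^2\gtrsim\mathbb E\sum_{i\ne j\in S}(x_i^\top x_j)^2$. By Chebyshev's inequality, $|S|\ge k/2$ with probability at least $1/2$. On that event, apply Assumption 4.1(b) to a subset of size $\lceil k/2\rceil$. ∎

**Step 1: the fit has few degrees of freedom.** Let
$$Z(g,\sigma^2)=\frac{\int N(Y;x\beta,\sigma^2I)\,g^{\otimes p}(d\beta)}{N(Y;x\beta^\star,I)},$$
which has expectation one for fixed arguments. Rounding $\sigma^2$ up to a geometric grid of ratio $1+1/n$ loses at most a factor $e^{1/2}$. By Markov's inequality and a union bound, with high probability $\log Z\le C\ell^4$ for all $g\in\mathcal N$ and $\sigma^2\in[b/n,2]$.

Extend each $q_j$ to a law of $(\beta_j,\tau_j)$ using the prior conditional law of $\tau_j$ given $\beta_j$. Let $\nu_j$ be the law of $\tau_j$, and let $\mu_j$ and $v_j$ be the conditional mean and variance of $\beta_j$ given $\tau_j$. The chain rule and the maximum entropy property of the Gaussian give
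$$K_j\ge\mathrm{KL}(\nu_j\|\nu)+\frac12\mathbb E\Big[\frac{\mu_j^2+v_j}{\tau_j^2}-1-\log\frac{v_j}{\tau_j^2}\Big]. \tag{5}$$
From (1) and $\log t\le t-1$,
$$F\ge\log N(Y;x\beta^\star,I)-\mathbb E_q\log N(Y;x\beta,\sigma^2I)+K .$$
Given $\tau$, the expected squared residual is $\|Y-x\mu\|^2+\sum_j\|x_j\|^2v_j$. Insert (5) and, for fixed $\tau$ and $\sigma$, minimize over $\mu$ and the $v_j$. The terms involving them have minimum
$$\tfrac12Y^\top\Sigma_\tau^{-1}Y+\tfrac12\sum_j\log\big(1+\tau_j^2\|x_j\|^2/\sigma^2\big),\qquad \Sigma_\tau=\sigma^2I+\sum_j\tau_j^2x_jx_j^\top .$$
Put $a_j=\tau_j^2\|x_j\|^2/(\sigma^2+\tau_j^2\|x_j\|^2)$. Then
$$\det\Sigma_\tau=\sigma^{2n}\det(I+B(a))\prod_j\big(1+\tau_j^2\|x_j\|^2/\sigma^2\big).$$
It follows that
$$F\ge\mathbb E\,\mathrm{gap}(a)-\mathbb E\log\frac{N(Y;0,\Sigma_\tau)}{N(Y;x\beta^\star,I)}+\sum_j\mathrm{KL}(\nu_j\|\nu)\ge\mathbb E\,\mathrm{gap}(a)-\log Z,$$
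where the last step is (3). Hence $\mathbb E\,\mathrm{gap}(a)\lesssim R$.

Let $\bar a_j=\mathbb Ea_j$ and $\kappa=\sum_j\bar a_j$. The $a_j$ are independent and lie in $[0,1]$. If $\kappa\ge6\sqrt n$, then $\sum_ja_j\ge\kappa/2$ with probability at least $1/2$, and Lemma A.2 gives $\min(\kappa,k_0)^2\lesssim nR$. Because $\eta\to0$, we have $nR=o(k_0^2)$. In every case, therefore,
$$\kappa+s\lesssim k:=\lceil\sqrt{nR}\rceil=o(k_0).$$

**Step 2: the mean is approximately sparse.** Let $\pi_j=\nu_j(\tau_j>\sigma)$, so that $\pi_j\lesssim\bar a_j$. The set $S_1=S_\star\cup\{j:\pi_j>1/2\}$ has size $O(k)$. For $j\notin S_1$, put $\chi_j=1\{\tau_j\le\sigma\}$. Then
$$(1-\pi_j)m_j=\mathbb E[\mu_j\chi_j]-\mathrm{Cov}(\beta_j,\chi_j).$$
By (5), $\mathbb E[\mu_j^2/\tau_j^2]\le2K_j$. Also $\mathbb E[\tau_j^2\chi_j]\lesssim\sigma^2\bar a_j$. The Cauchy–Schwarz inequality gives $m_j^2\lesssim\bar a_j(\sigma^2K_j+V_j)$.

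Set $\rho^2=U+\sigma^2K$. Since $V\lesssim U$, we obtain $\|\Delta_{S_1^c}\|\lesssim\rho$ and $\|\Delta_{S_1^c}\|_1\lesssim\sqrt k\rho$. Splitting a vector $w$ into blocks of $k$ entries in decreasing order of magnitude shows that $\|xw\|\lesssim\|w\|+\|w\|_1/\sqrt k$. So $\|x\Delta_{S_1^c}\|\lesssim\rho$, and Assumption 4.1(a) yields $\|\Delta_{S_1}\|\lesssim\|x\Delta\|+\rho\lesssim\rho$. Altogether,
$$D\lesssim\rho^2,\qquad|T|\le\|x^\top\varepsilon\|_\infty\|\Delta\|_1\lesssim\sqrt{k\ell}\,\rho. \tag{6}$$

**Step 3: conclusion.** By (6), $2T\le\rho^2/2+Ck\ell$. Hence (1) gives $(n+K/2)\sigma^2\ge\|\varepsilon\|^2+U/2-Ck\ell$, and so
$$F\ge\frac34K+\frac n2\log\Big(1+\frac{U/2-Ck\ell}{\|\varepsilon\|^2}\Big).$$
Here $F\lesssim R\le k\ell\asymp n\eta=o(n)$, so $K+U\lesssim n\eta$. With (1) and (6), this gives
$$K+U+D+V+|T|+n|\sigma^2-1|\lesssim n\eta, \tag{7}$$
which proves the theorem. ∎

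### A.3 Comparison with a sequence model

Now let $X$ be i.i.d. Gaussian. By Lemma 4.1, (7) holds with high probability. Condition on $\|\varepsilon\|$ and divide $Y$, the coefficients and the scales in $\mathcal N$ by $\|\varepsilon\|/\sqrt n=1+o(1)$. With $b$ rescaled accordingly, $F$ is unchanged.

The noise $\varepsilon$ is now uniform on the sphere of radius $\sqrt n$. Given $\varepsilon$, the vector $z=x^\top\varepsilon$ is $N(0,I_p)$ and is independent of $x^\perp=(I-\varepsilon\varepsilon^\top/n)x$. Moreover,
$$\|x\Delta\|^2=T^2/n+\|x^\perp\Delta\|^2. \tag{8}$$

Put $y=\beta^\star+z$. Let $\phi$ be the standard normal density and $f_g=g*\phi$. Let $P_g=\bigotimes_jP_{g,j}$ be the posterior in the model $y_j\sim N(\beta_j,1)$, $\beta_j\sim g$. Write $J_j=\mathrm{KL}(q_j\|P_{g,j})$ and $J=\sum_jJ_j$. Bayes' formula gives
$$\tfrac12\mathbb E_q(y_j-\beta_j)^2+K_j=-\log\big(\sqrt{2\pi}f_g(y_j)\big)+J_j. \tag{9}$$
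Summing over $j$,
$$-T+\tfrac12(D+V)+K=\Psi(g)+J,\qquad\Psi(g):=\sum_j\log\frac{\phi(z_j)}{f_g(y_j)}. \tag{10}$$
Write $\Psi=\Psi_0+\Psi_1$ for the sums over $j\notin S_\star$ and $j\in S_\star$.

Below, $\mathcal N'\supset\mathcal N$ is any subset of $\mathcal G$ that is fixed given $\|\varepsilon\|$ and satisfies $\log|\mathcal N'|\lesssim\ell^4$. Set
$$\zeta=\eta D+\ell^4+R^2/n+\ell^{3/2}\sqrt R .$$

**Lemma A.3.** *With high probability, the reduced pair satisfies*
$$F(q,g)\ge\Psi(g)+\frac J2+\frac{T^2}{20n}-C\zeta. \tag{11}$$
*Also, for every $g'\in\mathcal N'$ such that $P_{g'}$ has $D+V\le n\eta$,*
$$F(P_{g'},g')\le\Psi(g')+\frac{T^2}{2n}+C\zeta, \tag{12}$$
*where $T$ and $\zeta$ are evaluated at $P_{g'}$.*

*Proof.* We use the matrix deviation inequality of Liaw et al. (2017). If $W$ is an $r\times p$ standard Gaussian matrix, $\mathcal T\subset\mathbb R^p$ is bounded and $\xi\sim N(0,I_p)$, then with probability at least $1-2e^{-t^2}$,
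$$\sup_{w\in\mathcal T}\big|\|Ww\|-\sqrt r\|w\|\big|\lesssim\mathbb E\sup_{w\in\mathcal T}\xi^\top w+t\sup_{w\in\mathcal T}\|w\| .$$

Condition on $(\varepsilon,z)$. For $J_0\ge\ell^4$, let $\mathcal T$ consist of the vectors $\Delta$ arising from pairs with $g\in\mathcal N'$, $J\le J_0$ and $D+V\le Cn\eta$. For such a pair and $\lambda>0$, (3) gives
$$\lambda\xi^\top\Delta\le J_0+C\lambda^2n\eta+\log\sum_{g\in\mathcal N'}\mathbb E_{P_g}e^{\lambda\xi^\top(\beta-\beta^\star)-\lambda^2\|\beta-\beta^\star\|^2/2}.$$
The last term has expectation at most $\log|\mathcal N'|$. Optimizing $\lambda$ gives $\mathbb E\sup_{\mathcal T}\xi^\top\Delta\lesssim\sqrt{n\eta J_0}$.

Apply the deviation inequality with $r=n-1$ and $t^2=J_0$, and take a union bound over $J_0=2^i\ell^4$, $i\ge0$. Uniformly over these pairs, $|\|x^\perp\Delta\|-\|\Delta\||\lesssim\sqrt{\eta(J+\ell^4)}$. Since $\eta\to0$,
$$\big|\|x^\perp\Delta\|^2-D\big|\le J+\ell^4+C\eta D. \tag{13}$$
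With high probability $\max_j|\|x_j\|^2-1|\lesssim\sqrt{\ell/n}$. Together with (8), this gives
$$|U-T^2/n-D-V|\le J+C\zeta. \tag{14}$$
Let $u=U-2T+b$, so that $F=\frac n2\log(1+u/n)+K$. The bound $F\le u/2+K$, with (10) and (14) at $J=0$, proves (12).

For (11) we must control the curvature of the logarithm. The spherical noise satisfies $\mathbb Ee^{\varepsilon^\top w}\le e^{\|w\|^2/2}$. Apply this with $w=\frac32x(\beta-\beta^\star)$ and integrate over $g^{\otimes p}$. Markov's inequality and (3) give, with high probability,
$$\tfrac32T-\tfrac98U\le K+C\ell^4\qquad\text{for all }q\text{ and all }g\in\mathcal N .$$
For the reduced pair, $|u|=o(n)$ by (7). If $u\ge0$, then $F\lesssim R$ gives $u\lesssim R$. If $u<0$, then $K\le CR+(\frac12+o(1))|u|$ and $U\le2T-|u|$. The last display then gives $(\frac58-o(1))|u|\le\frac34T+CR$.

In both cases $u^2\le1.6T^2+CR^2$. Therefore
$$F\ge\frac u2-\Big(\frac14+o(1)\Big)\frac{u^2}n+K\ge\frac U2-T+K-0.45\frac{T^2}n-\frac{CR^2}n .$$
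Now (10) and (14) give (11). ∎

We next study the null coordinates. For a standard normal $z$, let $\omega=z^2/2$, which has density $e^{-\omega}/\sqrt{\pi\omega}$. With $a=\tau^2/(1+\tau^2)$, define
$$\Lambda(\omega)=\frac{f_g(z)}{\phi(z)}=\int\sqrt{1-a}\,e^{a\omega}\,d\nu,\qquad A=(\log\Lambda)'.$$
Both functions are nondecreasing, $0\le A\le1$, and the posterior mean at $z$ is $zA(\omega)$. With $\psi(t)=t-1-\log t$ and $p_0=p-s$, put
$$H(g)=-p_0\,\mathbb E\log\Lambda=p_0\,\mathbb E\psi(\Lambda).$$
This is a convex function of $g$. Let $g^M$ be obtained from $g$ by moving all components with $1+\tau^2\le M$ to $\delta_0$, and let $w_M=\nu(1+\tau^2>M)$.

**Lemma A.4.** *With absolute constants, $p_0\mathbb EA^2\lesssim H(g)$. If $M\ge4$ and $w_M\le1/10$, then $H(g^M)\le H(g)$ and*
$$p_0\,\mathbb EA^2\lesssim H(g)-H(g^M)+H(g^M)/\sqrt M .$$

*Proof.* Let $\Lambda_M$ and $A_M$ correspond to $g^M$, and put $r=\Lambda/\Lambda_M$. The difference $\Lambda-\Lambda_M$ is nondecreasing with mean zero, and $1/\Lambda_M$ is nonincreasing. Chebyshev's association inequality gives $\mathbb E(r-1)\le0$. Hence
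$$H(g)-H(g^M)=-p_0\,\mathbb E\log r\ge p_0\,\mathbb E\psi(r)\ge0 .$$
By monotonicity of $A$ and $A_M$,
$$A(\omega)-A_M(\omega+1)\le\log r(\omega+1)-\log r(\omega).$$
The left side is at most 1, and $\min(1,\log^2t)\lesssim\psi(t)$. So
$$A(\omega)^2\lesssim A_M(\omega+1)^2+\psi(r(\omega))+\psi(r(\omega+1)).$$
For $\omega\ge1$, the density at $\omega$ is at most four times the density at $\omega+1$. Also $\mathbb EA^2\lesssim\mathbb E[A^2;\omega\ge1]$ by monotonicity. Thus
$$p_0\,\mathbb EA^2\lesssim p_0\,\mathbb EA_M^2+H(g)-H(g^M).$$
Taking $M=\infty$, so that $g^M=\delta_0$, proves the first claim.

For the second claim we may assume $w_M>0$. Write $\Lambda_M=1-w_M+\Lambda_+$, where $\mathbb E\Lambda_+=w_M$ and $(\log\Lambda_+)'\ge1-1/M\ge3/4$. Since $P(\omega\ge1)>1/10$, we have $\Lambda_+(\omega_0)=1$ for some $\omega_0\ge1$. From $A_M\le\min(1,2\Lambda_+)$,
$$\mathbb EA_M^2\le P(\omega>\omega_0)+4\int_0^{\omega_0}e^{-3(\omega_0-\omega)/2}\frac{e^{-\omega}}{\sqrt{\pi\omega}}\,d\omega\lesssim\frac{e^{-\omega_0}}{\sqrt{\omega_0}} .$$
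For $2\le t\le M$ we have $\Lambda_M(\omega_0+t)\ge e^{t-1}$, and so $\psi(\Lambda_M(\omega_0+t))\gtrsim e^t$. Integrating over this range, with $\omega_0+t\le2M\omega_0$, gives $\mathbb E\psi(\Lambda_M)\gtrsim\sqrt M\,e^{-\omega_0}/\sqrt{\omega_0}$. Hence $p_0\mathbb EA_M^2\lesssim H(g^M)/\sqrt M$. ∎

**Lemma A.5.** *Fix $\delta>0$. With high probability, every $g\in\mathcal N'$ with $\Lambda(0)\ge1/2$ satisfies*
$$|\Psi_0(g)-H(g)|\le\delta H(g)+C_\delta\ell^4. \tag{15}$$
*Moreover, the reduced pair has $\Lambda(0)\ge1/2$ and*
$$\|\Delta_{S_\star^c}\|^2\lesssim\ell\,\big(p_0\mathbb EA^2+J+\ell^4\big). \tag{16}$$

*Proof.* For $W=\log\Lambda\ge-\log2$ we have $W^2e^{|W|/2}\lesssim\psi(\Lambda)$. Hence $\mathbb Ee^{tW}\le\exp\{(-t+Ct^2)\mathbb E\psi(\Lambda)\}$ for $|t|\le1/2$. Chernoff's bound, with $|t|$ a small multiple of $\delta$, and a union bound give (15).

Similarly, given one function $\chi_g$ with values in $[0,1]$ for each $g\in\mathcal N'$, with high probability
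$$\sum_{j\notin S_\star}\chi_g(z_j)\le2p_0\,\mathbb E\chi_g+C\ell^4\qquad\text{for all }g\in\mathcal N'. \tag{17}$$

Since $\Lambda(0)=\int e^{-\beta^2/2}dg$, inequalities (3) and (7) give $-p_0\log\Lambda(0)\le K+(D+V)/2=o(p)$. So $\Lambda(0)\to1$ for the reduced pair.

Finally, for $j\notin S_\star$, $P_{g,j}$ is a mixture of the laws $N(az_j,a)$ with $a\in[0,1]$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1+z_j^2/4\lesssim\ell$. Thus (3) gives $(m_j-z_jA(z_j^2/2))^2\lesssim\ell J_j$. Combining this with (17) for $\chi_g=A^2$ proves (16). ∎

### A.4 Proof of Theorem 4.2

We have $\zeta\lesssim R+\eta D$. Since $f_g\le(2\pi)^{-1/2}$, we also have $\Psi_1\ge-\|z_{S_\star}\|^2/2\ge-CR$. Then (11), (15) with $\delta=1/2$, and $F\lesssim R$ give
$$H(g)+|\Psi_1(g)|+J+T^2/n\lesssim R+\eta D. \tag{18}$$
Summing (9) over $S_\star$ shows that $\|\Delta_{S_\star}\|^2\lesssim R+\eta D$. Lemma A.4 and (16) show that $\|\Delta_{S_\star^c}\|^2\lesssim\ell(R+\eta D)$.

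By assumption $\ell\eta\to0$, so $D\lesssim\ell R$. By (8), (13) and (18), the same bound holds for $\|x\Delta\|^2$. Dividing by $n$ completes the proof. ∎

### A.5 Proof of Theorem 4.3

Put $L=\log(p/s)$. Under the present assumptions, $L\asymp\ell$, $R\asymp s\ell$ and $\eta\lesssim\ell^{3/2}n^{-c/2}$. Section A.4 gives $D\lesssim s\ell^2$ and $H(g)\lesssim s\ell$. Since $s\gg\ell^4$, it follows that $\zeta=o(s)$.

Let
$$g_0=\Big(1-\frac sp\Big)\delta_0+\frac s{pI}\sum_{i=0}^{I-1}N(0,4^i),$$
where the integer $I\asymp\ell$ is large enough that $2^{I-1}\ge\max_j|y_j|$ with high probability. Then
$$f_{g_0}(y_j)\gtrsim\frac{e^{-L}}{\ell(1+|y_j|)},\qquad H(g_0)\le s,\qquad\Psi_0(g_0)\le s. \tag{19}$$
Fix $\gamma\in(0,1/4)$, and fix $M\ge4$ so large that $p^{1/M}\le n^{c/4}$. We compare $g$ with $g_0$ and with
$$g'=(1-\gamma)g^M+\gamma g_0 .$$
Let $\mathcal N'$ contain $\mathcal N$, $g_0$ and these modifications of all members of $\mathcal N$. Terms written $o(s)$ may depend on $\gamma$ and $M$.

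**Step 1: the tail of the fitted prior.** The function $\Lambda$ is nondecreasing, and $P(\omega>t)\gtrsim e^{-t}/\sqrt{1+t}$. So $H(g)\lesssim s\ell$ implies, for large $n$,
$$\psi(\Lambda(t)\vee1)\le\ell^2e^{t-L}\qquad(0\le t\le2L). \tag{20}$$
Since $\Lambda\le2\psi(\Lambda)+2$, the density $f_g$ has mass $O(\ell s/p)$ on $\{y^2/2>L\}$. Each component with $1+\tau^2>M$ puts mass at least of order $e^{-L/M}/\sqrt\ell$ there. Therefore
$$pw_M\lesssim s\ell^2n^{c/4},\qquad\text{and in particular}\quad w_M\to0. \tag{21}$$

**Step 2: the competitors have a negligible mean-field penalty.** Both $g'$ and $g_0$ put mass at most $w_M+s/p$ away from zero. At a null coordinate, the posterior probability of $\beta_j\ne0$ has expectation at most twice this mass. By (17) and (21), these probabilities sum to $O(s\ell^2n^{c/4})$.

At a signal coordinate, (9) and (19) bound the posterior expectation of $(y_j-\beta_j)^2$ by $O(\ell)$. Since all $z_j^2\lesssim\ell$, both $P_{g'}$ and $P_{g_0}$ satisfy
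$$D+V+|T|\lesssim s\ell^3n^{c/4}=o(n\eta).$$
Hence both have $T^2/n+\zeta=o(s)$ and $v\lesssim n$. Near-optimality, together with (2), Lemma A.1 and Lemma A.3, now gives for the reduced pair
$$\Psi(g)+\frac J2+\frac{T^2}{20n}\le\min\{\Psi(g'),\Psi(g_0)\}+o(s). \tag{22}$$

**Step 3: narrow components barely help the signals.** For $j\in S_\star$ put $\omega_j=y_j^2/2$. We bound $f_g(y_j)/f_{g'}(y_j)$ in three ranges.

(i) If $\omega_j\le L-4\log\ell$, then (20) gives $f_g\le(1+o(1))\phi$. Since $f_{g'}\ge(1-o(1))\phi$, the ratio is at most $1+o(1)$.

(ii) If $\omega_j\ge L+5M\log\ell$, the components with $1+\tau^2\le M$ contribute at most
$$f_g(\sqrt{2L})\,e^{-(\omega_j-L)/M}\lesssim\ell^2e^{-L}e^{-(\omega_j-L)/M}$$
to $f_g(y_j)$. By (19) this is $o(f_{g_0}(y_j))$, uniformly. The other components contribute at most $f_{g'}(y_j)/(1-\gamma)$. So the ratio is at most $(1-\gamma)^{-1}+o(1)$.

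(iii) In between, (20) gives $f_g\lesssim\phi+\ell^2e^{-L}$, so the ratio is $O(\ell^4/\gamma)$. This range corresponds to a fixed set of values of $y_j$ of length $O(M\log\ell/\sqrt\ell)$. Each $y_j$ has a bounded density, so only $O_P(s\log\ell/\sqrt\ell)$ signals fall there. Their log ratios sum to at most $o_P(s)$.

Combining the three ranges,
$$\Psi_1(g')\le\Psi_1(g)+2\gamma s+o_P(s). \tag{23}$$

**Step 4: the null coordinates.** By convexity, $H(g')\le(1-\gamma)H(g^M)+\gamma s$. Insert this, (23), and (15) with $\delta=\gamma/4$ into (22). Since $(1-\delta)-(1+\delta)(1-\gamma)\ge\gamma/2$, with high probability
$$H(g)-H(g^M)+\gamma H(g^M)+J+T^2/n\le C\gamma s, \tag{24}$$
where $C$ does not depend on $\gamma$ or $M$. Lemma A.4 and (16) give
$$\|\Delta_{S_\star^c}\|^2\le C(\gamma+M^{-1/2})\,sL, \tag{25}$$
again with $C$ free of $\gamma$ and $M$.

**Step 5: the signal coordinates.** By (15), $\Psi_0(g)\ge-o(s)$. So (19) and (22) give $\Psi_1(g)\le\Psi_1(g_0)+2s$. Summing (9) over $S_\star$ and using (19) and (24),
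$$\sum_{j\in S_\star}\Big[\tfrac12\mathbb E_q(y_j-\beta_j)^2+K_j\Big]\le s(L+\log\ell+C)+\sum_{j\in S_\star}\log(1+|y_j|).$$
By (4) and $K_j\ge0$,
$$K_j\ge\log(1+|y_j|)-\gamma\,\mathbb E_q(y_j-\beta_j)^2-C_\gamma .$$
The terms $\log(1+|y_j|)$ cancel, leaving $(\frac12-\gamma)\sum_{j\in S_\star}(y_j-m_j)^2\le(1+o(1))sL$. Since $\|z_{S_\star}\|^2=O_P(s)$,
$$\|\Delta_{S_\star}\|^2\le\frac{2+o_P(1)}{1-2\gamma}\,sL. \tag{26}$$
Add (25) and (26), and choose $\gamma$ small and $M$ large. This proves the bound for $D$. By (8), (13) and (24), $\|x\Delta\|^2\le D+O(s)$, which proves the prediction bound. ∎

### A.6 Proof of Theorem 4.4

Let $d=5\sqrt{n/p}$, so that $nd\to0$. By the standard bound on the singular values of a Gaussian matrix, with high probability
$$(1-d)I\preceq XX^\top/p\preceq(1+d)I .$$
Put $t=\sigma_\star^2-\sigma_0^2>0$ and $g_t=\check g*N(0,t/((1-d)p))$, which belongs to $\mathcal G$.

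Using $g_t$ in place of $\check g$ is equivalent to replacing the noise covariance $\sigma^2I$ by a matrix lying between $(\sigma^2+t)I$ and $\frac{1+d}{1-d}(\sigma^2+t)I$. The corresponding Gaussian density is everywhere at least $(\frac{1-d}{1+d})^{n/2}=1-o(1)$ times the density with covariance $(\sigma^2+t)I$. Integrating and shifting $\sigma^2$ gives
$$1+o(1)\ge\frac{\mathcal M(g_t)}{\mathcal M(\check g)}\ge(1-o(1))\int_{\sigma^2>t}\frac{\pi(\sigma^2-t)}{\pi(\sigma^2)}\,d\Pi_{\check g}(\cdot\mid Y).$$
On $\{|\sigma^2-\sigma_\star^2|\le\delta_n\}$ the integrand converges uniformly to $\pi(\sigma_0^2)/\pi(\sigma_\star^2)$. This proves the first bound.

Given $\theta$, the posterior of $\sigma^2$ is inverse-gamma with shape $n/2+\alpha$ and scale $(b+\|Y-X\theta\|^2)/2$. Uniformly over $\|X(\theta-\theta^\star)\|^2\le n\delta_n$, it puts mass $1-o_P(1)$ within some $\delta_n'\to0$ of $\sigma_\star^2$. The second bound therefore follows from the first. ∎

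### A.7 Proof of Lemma 4.1

For a fixed $S$ with $|S|\le n/16$, the eigenvalues of $X_S^\top X_S/n$ lie in a fixed interval $[c,C]$ except with probability $2e^{-c'n}$. There are at most $2e^{c_0n}$ sets of size at most $k_0$. So part (a) holds for small $c_0$.

For part (b), split $S$ into sets $S'$ and $S''$, each of size at least $|S|/3$. Given $X_{S'}$, the rows of $X_{S''}$ are independent Gaussians with covariance at least $\lambda_{\min}(\Sigma)I$. Suppose $X_{S'}^\top X_{S'}\succeq cnI$. By Anderson's inequality, $\|X_{S'}^\top X_{S''}\|_F^2$ then stochastically dominates $cn\lambda_{\min}(\Sigma)\chi^2_{|S'||S''|}$. It is therefore at least a constant times $n|S|^2$, except with probability $e^{-c''|S|^2}$.

Since $|S|\ge\sqrt n\gg\ell$, a union bound over the at most $p^{|S|}$ sets of each size completes the proof. ∎
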